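# Link Smoothness and the Limits of Pooling Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Sun and He (2024) estimate the latent vectors shared by $T$ heterogeneous networks on $n$ nodes with squared error $1/T+1/n$, up to logarithms, for regular log-likelihoods with three bounded derivatives. We determine how far the second term can be lowered on their parameter space, which has fixed latent dimensions, bounded vectors and sufficiently diverse individual factors. Suppose that the link is known, has a positive derivative and has Hölder smoothness $s\ge2$, that the edges have bounded fourth moments, and that $\log(nT)\le n^{1/(2s+1)}$. We construct an estimator with risk of order
$$\frac1T+\frac1{n^{s-1}\log^s(nT)}.$$
We also construct one Bernoulli link, arbitrarily close to the logistic link, for which this is the minimax rate. With three derivatives, $1/n$ can therefore be replaced by $1/\{n^2\log^3(nT)\}$, and by nothing of smaller order. Finally, take any Bernoulli link with a positive, locally Lipschitz derivative and Hölder exponent $s_\mu$. The oracle rate $1/T$ is attainable at $T=\lceil n^\beta\rceil$ if $\beta<s_\mu-1$. If $\beta>s_\mu-1$, it fails along a subsequence for suitable constants in the parameter space.

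## 1 Introduction

Several networks are often recorded on one set of nodes. Latent space models (Hoff et al., 2002) describe a network by attaching a vector to each node, and MacDonald et al. (2022) split these vectors into a shared part and a network-specific part. If the network-specific parts were known, $T$ networks would determine the shared vectors with total squared error of order $1/T$. This is called the oracle rate.

Tian, Sun and He (2024), abbreviated TSH below, proved the bound $\max\{1/T,1/n\}\log^8(nT)$ when the network-specific parts are unknown. Their main text treats natural exponential families. Section I of their supplement extends the bound to strongly concave log-likelihoods with three bounded derivatives, under moment conditions. They connect the restriction $T\lesssim n$ for the oracle rate with the second-order remainder of semiparametric theory. This leaves open whether the term $1/n$ is a feature of their procedure or of the model.

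We show that a term of this kind is unavoidable under their general assumptions, but that its order is not $1/n$. The order is set by the smoothness of the link, even though the link is known. All results concern the parameter space of TSH.

1. For a link of smoothness $s\ge2$ with positive derivative, the risk $1/T+n^{1-s}\log^{-s}(nT)$ is attainable when the edges have four bounded moments and $\log(nT)\le n^{1/(2s+1)}$ (Theorem 1).
2. In the same range, this rate is optimal up to constants for a Bernoulli link that does not depend on $(n,T)$. For $s=3$ the example satisfies the general conditions of TSH. The oracle rate is then attainable exactly when $T\lesssim n^2\log^3n$ (Theorem 2).
3. Every Bernoulli link with a positive, locally Lipschitz derivative and a finite Hölder exponent $s_\mu$ has such an obstruction. Above the growth exponent $s_\mu-1$, the oracle rate fails along a subsequence for suitable constants in the parameter space (Theorem 3).

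The obstruction does not arise for the logistic, probit, Poisson and Gaussian models with polynomially many networks. Their links are infinitely smooth, so Theorem 1 gives the oracle rate.

Section 2 sets up the problem, Section 3 constructs the estimator and reviews related work, and Section 4 states the theorems. Section 5 discusses their scope. All proofs are in the Supplementary Material that follows the references.

**Notation.** Positive constants $c,C$ may change between occurrences and never depend on $(n,T)$. For a random scalar or matrix $X$, let $\|X\|_{L^2}=(\mathbb E\|X\|_{\rm F}^2)^{1/2}$. We write $X_{IJ}$ for a submatrix, $X_I$ for a set of rows, $X^+$ for the pseudoinverse, and $\|X\|_{2\to\infty}$ for the largest row norm. For $s>1$ put $\ell=\lceil s\rceil-1$. A function has *smoothness $s$* on an interval if its $\ell$th derivative is Hölder of order $s-\ell$ there. A bounded third derivative thus gives smoothness 3. The norm $\|f\|_{\mathcal H^s}$ is the Hölder constant of $f^{(\ell)}$ on $\mathbb R$ plus $\max_{j\le\ell}\|f^{(j)}\|_\infty$.

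## 2 Model for heterogeneous networks

### 2.1 Shared and individual factors

We observe symmetric $n\times n$ matrices $A_1,\dots,A_T$. The entries $A_{t,ij}$ with $i\le j$ are independent, and
$$\mathbb EA_{t,ij}=\mu(\Theta_{t,ij}),\qquad \Theta_t=Y_tY_t^\top=ZZ^\top+W_tW_t^\top,\qquad Y_t=[Z,W_t].\tag{1}$$
The shared factor $Z\in\mathbb R^{n\times k}$ has rows $z_i$, and the individual factor $W_t\in\mathbb R^{n\times k_t}$ has rows $w_{t,i}$. The link $\mu$ and the dimensions $k,k_t\ge1$ are known, and $d_t=k+k_t$ is at most a constant $d_{\max}$. The loss is $\operatorname{dist}^2(\hat Z,Z)=\min_Q\|\hat Z-ZQ\|_{\rm F}^2$, with the minimum over orthogonal $Q$.

### 2.2 Parameter space

The following condition combines Conditions 2 and 4 of TSH.

**Condition 1.** For positive constants $M_1,M_2,M_3$:

(i) $\|Z\|_{2\to\infty}\le M_1$ and $\|W_t\|_{2\to\infty}\le M_1$ for all $t$;

(ii) $\sigma_{\min}^2([Z,W_t])\ge M_2n$ for all $t$;

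(iii) $\sigma_{\min}^2([Z,W_t,W_{t'}])\ge M_3n$ for some $t\ne t'$;

(iv) $\|[W_1,\dots,W_T]\|_{\rm op}^2\le M_5nT$, where $M_5=M_2^2/(8M_1^2)$.

Let $\mathcal P$ be the set of these parameters. For a given edge distribution, the minimax risk is
$$\mathcal R_{n,T}=\inf_{\hat Z}\sup_{\mathcal P}\mathbb E\operatorname{dist}^2(\hat Z,Z),$$
where randomized estimators are allowed.

### 2.3 Limits of pooling and challenges

The following heuristic explains the rate. One network locates $w_{t,i}$ to within $n^{-1/2}$. Together, the networks reveal about $\log(nT)$ moments of the distribution of these vectors, which resolves features of width $h=\{n\log(nT)\}^{-1/2}$. On this scale a link of smoothness $s$ can depart from a polynomial by $h^s$. Individual vectors placed where the departure is positive then imitate a change of order $h^s$ in every $z_i$. This suggests a squared error of $nh^{2s}$.

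There are two difficulties in proving this.

1. *Edges are not replicated.* Bias correction of order $\log(nT)$ calls for that many independent, nearly unbiased estimates of each $\Theta_{t,ij}$. They must all come from one network in which every latent vector is unknown.
2. *Nuisance parameters interact.* Moving one $w_{t,i}$ changes a whole row, by amounts that depend on the other individual vectors. The imitation must work for all these edges together.

## 3 Estimation of the shared space

The estimator has three stages:

(a) crude estimation of the entries of each $\Theta_t$;

(b) repeated bias reduction within each network;

(c) pooling across networks.

It uses the smoothness $s$ and the constants in Conditions 1 and 2, the second of which is stated in Section 4.

Only the values of $\mu$ on $[-2M_1^2,2M_1^2]$ affect the model. In this section and in Section A, we extend $\mu$ from that interval so that $c\le\mu'\le C$ and $\|\mu'\|_\infty,\dots,\|\mu^{(\ell)}\|_\infty$ and the Hölder constant of $\mu^{(\ell)}$ are finite on $\mathbb R$. To do so, continue $\mu'$ by its Taylor polynomials at the endpoints and join it to a positive constant with a smooth cutoff.

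### 3.1 Individual estimation

Draw $B$ disjoint sets of $m=\lfloor n/B\rfloor$ nodes uniformly at random, with $B$ specified in Section 3.3. We call these sets *cells*. A node set $V$ is *regular* if $\sigma_{\min}^2((Y_t)_V)\ge M_2|V|/2$ for every $t$. Disjoint unions of regular sets are regular.

The accuracy statements below are conditional on the cells and assume that all cells are regular. In Sections 3.1 and 3.2 we fix one network and drop the index $t$.

**Definition 1.** A *$(B_1,\sigma,b)$-rule* takes nodes $i,j$, possibly equal, and a list of $B_1$ cells containing neither node. The union $V$ of these cells is the *helper set*. The rule returns a function $\hat\Theta_{ij}$ of $\{A_{uv}:u\in V\cup\{i,j\},\ v\in V\}$ with
$$\|\hat\Theta_{ij}-\Theta_{ij}\|_{L^2}\le\sigma,\qquad|\mathbb E\hat\Theta_{ij}-\Theta_{ij}|\le b.$$

We may always take $b\le\sigma$. If several helper sets are disjoint and contain none of the target nodes, the resulting estimates use disjoint edges and are independent.

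For disjoint node sets $I,J$ of common size $m'$, take the best rank-$\lceil m'^{1/4}\rceil$ approximation of $A_{IJ}$ and apply $\mu^{-1}$ entrywise. Let $\bar\Theta$ be the best rank-$d$ approximation of the result. Put $G(I,J)=\bar\Theta^+$ if $\sigma_d(\bar\Theta)\ge M_2m'/4$, and $G(I,J)=0$ otherwise.

The initial rule uses two cells $I,J$. Let $F$ contain the top $d$ right singular vectors of $\bar\Theta$, and let $\hat x$ solve $F^\top\{A_{Ji}-\mu(Fx)\}=0$. Let $\hat\Theta_{Ji}$ be $F\hat x$ with entries truncated to $[-2M_1^2,2M_1^2]$. Define $\hat\Theta_{Ij}$ in the same way from the left singular vectors, and return
$$\hat\Theta_{ij}=\hat\Theta_{Ji}^\top\,G(I,J)\,\hat\Theta_{Ij}.\tag{2}$$

### 3.2 Bias reduction

A *refinement of order $K$*, for an integer $K\ge s$, turns a $(B_1,\sigma,b)$-rule into a new rule in two steps.

*Linearization.* Fix a real Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and equals 1 near 0. Put $h=12\sigma/K$ and $\mu_h=\mu*\{h^{-1}\psi(\cdot/h)\}$. Given independent estimates $\hat\theta_1,\dots,\hat\theta_{3K+1}$ of one entry, let $\tilde\theta$ be the median of the last $2K+1$. Let $\bar e_l$ denote the average of all products of $l$ distinct arguments. Transform the corresponding edge $A$ into
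$$X=\tilde\theta+\frac{A-\mu_h(\tilde\theta)-\hat N}{\mu_h'(\tilde\theta)},\qquad \hat N=\sum_{l=2}^K\frac{\mu_h^{(l)}(\tilde\theta)}{l!}\,\bar e_l(\hat\theta_1-\tilde\theta,\dots,\hat\theta_K-\tilde\theta).\tag{3}$$
This variable has very small bias, but it retains the noise of the edge.

*Recombination.* Let $q=\lceil4sd_{\max}\rceil$. Take disjoint sets $I_1,J_1,\dots,I_q,J_q$, each a union of $K$ cells. Put $G_a=G(I_a,J_a)$, $I_0=\{i\}$ and $J_{q+1}=\{j\}$.

Consider the blocks $I_a\times J_{a'}$ with $0\le a<a'\le q+1$ and $(a,a')\ne(0,q+1)$. Give each block $3K+1$ helper sets of $B_1$ cells each, with no cell used twice. Apply the old rule with these helper sets, followed by (3), to every entry of the block. Call the resulting matrix $X^{a,a'}$. The new rule returns
$$\hat\Theta_{ij}=\sum_{l=1}^q(-1)^{l-1}\sum_{1\le a_1<\dots<a_l\le q}X^{0,a_1}G_{a_1}X^{a_1,a_2}G_{a_2}\cdots G_{a_l}X^{a_l,q+1}.\tag{4}$$
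It uses at most $2qK+(q+2)^2(3K+1)B_1$ cells.

### 3.3 Pooling

Starting from (2), apply $\lceil\log_2(2d_{\max})\rceil+\lceil s\rceil$ refinements of order $\lceil s\rceil$. Then apply one refinement of order
$$K_\star=\max\{\lceil s\rceil,\lfloor c_0\log(nT)\rfloor\},\qquad c_0=\frac1{4+4s+2D},\qquad D=d_{\max}(q+1).$$
The final rule uses $B_\star\asymp K_\star$ cells. We set $B=d_{\max}(B_\star+2)$.

To estimate a product of at most $d_{\max}$ entries of $\Theta_t$, discard the cells containing the nodes involved. Estimate each factor by the final rule with its own helper set, and multiply. Polynomials in the entries are estimated term by term.

Let $S_t=\Theta_t/n$, and let $e_l(S_t)$ be the sum of its principal minors of order $l$, with $e_0=1$. Define the polynomials
$$\omega_t=e_{d_t}(S_t),\qquad R_t=\sum_{l=0}^{d_t-1}(-1)^le_{d_t-1-l}(S_t)S_t^l.\tag{5}$$
Let $\hat\omega$, $\hat R$ and $\hat P$ be the averages over $t$ of the estimates of $\omega_t$, $R_t$ and $S_tR_t$. Symmetrize the two matrices, and truncate $\hat\omega$ from below at $\min_tM_2^{d_t}$. With $\hat U$ holding the top $k$ eigenvectors of $\hat P$, the estimator is
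$$\hat Z=\sqrt n\,\hat U\,f(\hat U^\top\hat R\hat U/\hat\omega).\tag{6}$$
Here $f$ truncates each eigenvalue to $[M_1^{-2},M_2^{-1}]$ and raises it to the power $-1/2$.

### 3.4 Related works

Table 1 compares the closest results. Its first three rows follow the comparison in TSH and omit logarithms.

**Table 1.** Squared error for the shared vectors.

| Work | Edge model | Error | Range of the oracle rate |
|---|---|---|---|
| MacDonald et al. (2022) | Gaussian | $1/T$ | $T=o(n^{1/2})$ |
| He et al. (2025) | Poisson, with individual degree effects | $1/T+1/n$ | $T\lesssim n$ |
| TSH | three derivatives | $1/T+1/n$ | $T\lesssim n$ |
| Theorems 1 and 2 | smoothness $s\ge2$ | $1/T+n^{1-s}\log^{-s}(nT)$, sharp for some link | $T\lesssim n^{s-1}\log^sn$ |

Liu et al. (2026) and Xie and Huang (2026) correct second-order biases in multilayer models with layer-specific interaction matrices. For linear models with shared and individual subspaces, Yang and Ma (2025) exhibit an error that does not diminish with the number of matrices, and Li and Lyu (2025) refine that analysis. That error concerns particular spectral estimators. Song et al. (2026) obtain minimax rates for two matrices. We know of no earlier lower bound showing that all estimators can miss the oracle rate under Condition 1.

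The difficulty is an incidental parameter problem (Neyman and Scott, 1948). For panels, Bonhomme et al. (2024) use orthogonality of order $q$ to let the number of units grow almost as the $q$th power of the panel length. Their sufficient condition is the analogue of $T\ll n^{s-1}$.

Several of our tools have earlier sources. Taylor expansions evaluated at independent estimates are used by Koltchinskii and Li (2023), and related expansions for nonsmooth functionals by Zhou et al. (2022). Moment-matching priors and the accompanying logarithmic gain go back to Lepski et al. (1999) and Cai and Low (2011). The initial rule combines the discretization argument of Chatterjee (2015) with a skeleton approximation (Goreinov et al., 1997). Averaging projectors to find a shared subspace is the idea behind AJIVE (Feng et al., 2018).

## 4 Theory for the shared space

**Condition 2.** On $[-2M_1^2,2M_1^2]$, the link has smoothness $s\ge2$ and $\mu'>0$. For a constant $\kappa$, all edges satisfy $\mathbb E|A_{t,ij}-\mu(\Theta_{t,ij})|^4\le\kappa$.

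**Remark 1.** The general conditions of TSH, in their Section I, concern the log-likelihood $l(\theta;x)$. They require that it be three times differentiable, that $-l''$ and $|\mu'|$ lie between positive constants, and that $l'''$ be bounded. They also impose Bernstein moment bounds on $l'$ and $A-\mu$. If these hold at all $|\theta|\le2M_1^2$, then $\mu''$ is an indefinite integral of the bounded function $\mathbb E_\theta\{A(l'''+3l'l''+l'^3)\}$. Condition 2 then holds with $s=3$, after changing the sign of $A$ if $\mu$ decreases.

**Theorem 1.** *Assume Conditions 1 and 2. There are constants $C,n_0$ such that, for $n\ge n_0$ and $\log(nT)\le n^{1/(2s+1)}$, the estimator (6) satisfies*
$$\sup_{\mathcal P}\mathbb E\operatorname{dist}^2(\hat Z,Z)\le C\left\{\frac1T+\frac1{n^{s-1}\log^s(nT)}\right\}.$$

TSH require $\log^8(nT)\lesssim n$. For $s=3$ and large $n$, Theorem 1 therefore covers their whole range of $(n,T)$. The next theorem shows that neither the power of $n$ nor the power of the logarithm can be improved.

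**Theorem 2.** *Let $s\ge2$, $\varepsilon>0$ and $\max(M_2,M_3)\le M_1^2/(128d_{\max})$. There is a function $\varphi$, not depending on $(n,T)$, with $\|\varphi\|_{\mathcal H^s}\le\varepsilon$ and the following properties. Bernoulli edges with link $\mu(\theta)=\operatorname{expit}\{\theta+\varphi(\theta)\}$ satisfy Condition 2, and*
$$\mathcal R_{n,T}\asymp\frac1T+\frac1{n^{s-1}\log^s(nT)}$$
*for all sufficiently large $n$ and $T$ with $\log(nT)\le n^{1/(2s+1)}$. If $s\ge3$, this distribution also satisfies the general conditions of TSH listed in Remark 1.*

The restriction on $M_2$ and $M_3$ ensures that $\mathcal P$ is not degenerate. The proof shows that every estimator has error of the order of the second term with probability at least $1/4$ at some parameter. The lower bound thus also applies to guarantees stated in probability.

The link in Theorem 2 is designed to be difficult. Our last result finds the critical growth exponent for a given link. Let $s_\mu$ be the supremum of all $s$ such that $\mu$ has smoothness $s$ on every compact interval.

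**Theorem 3.** *Let the edges be Bernoulli, with a link $\mu:\mathbb R\to(0,1)$ whose derivative is positive and locally Lipschitz. Let $T=\lceil n^\beta\rceil$ with $\beta>0$.*

*(i) If $\beta<s_\mu-1$, then $\mathcal R_{n,T}=O(1/T)$ for all $M_1,M_2,M_3$.*

*(ii) If $\beta>s_\mu-1$, $M_1$ is sufficiently large and $\max(M_2,M_3)\le1/(32d_{\max})$, then there is $c>0$ such that $\mathcal R_{n,T}\ge n^c/T$ for infinitely many $n$.*

**Remark 2.** One singular point is enough. The Laplace distribution function has $s_\mu=2$, so its critical exponent is 1. A link whose logit is a cubic spline, with positive derivative and at least one jump in the third derivative, has critical exponent 2. Among the links in Theorem 3, the oracle rate holds for all $\beta$ and all $M_1,M_2,M_3$ if and only if $\mu$ is infinitely differentiable.

## 5 Discussions

A second-order remainder restricts the oracle rate to $(n^{-1/2})^2\lesssim(nT)^{-1/2}$. Our results show that the intrinsic restriction replaces the square by the $s$th power, up to logarithms. Under the general assumptions of TSH, the oracle range extends from $T\lesssim n$ to $T\lesssim n^2\log^3n$, and no further.

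The results have several limitations. The estimator splits the nodes many times and has large constants, so it establishes attainability and is not a practical substitute for likelihood refinement. Its guarantee is in expectation, whereas TSH obtain polynomially small failure probabilities. The lower bounds are for Bernoulli edges. We also do not determine the minimax rate for analytic links when $T$ grows faster than every power of $n$.

---

# Supplementary Material

Auxiliary symbols are local to each proof. The published results that we use are stated in Section C.

## A Proof of Theorem 1

**Outline.** Lemmas 1–3 analyze (2), (3) and (4) within one network. Section A.4 iterates these bounds and pools the networks. We write $\xi=A-\mu(\Theta)$ and $\gamma=1/(4d_{\max})\le1/8$. Constants in this section do not depend on $K$ or $m$.

### A.1 The initial rule

**Lemma 1.** *Let $I,J$ be disjoint regular sets of size $m'$. Then $G=G(I,J)$ has rank at most $d$, and*
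$$\|G\|_{\rm op}\le C/m',\qquad\|\mathrm I_d-Y_J^\top GY_I\|_{L^2}\le Cm'^{-\gamma}.$$
*Moreover, (2) is a $(2,Cm^{-\gamma},Cm^{-\gamma})$-rule.*

*Proof.* Let $r=\lceil m'^{1/4}\rceil$. Cover the ball of radius $\sqrt2M_1$ in $\mathbb R^d$ by $r$ balls of radius $Cr^{-1/d}$. Replacing each row of $Y_I$ by the nearest center turns $\mu(\Theta_{IJ})$ into a matrix $H$ with at most $r$ distinct rows, and $\|H-\mu(\Theta_{IJ})\|_{\rm F}\le Cm'^{1-\gamma}$.

The best rank-$r$ approximation $\hat H$ of $A_{IJ}$ satisfies $\|\hat H-H\|_{\rm F}^2\le2\langle A_{IJ}-H,\hat H-H\rangle$. Hence
$$\|\hat H-H\|_{\rm F}\le2\|H-\mu(\Theta_{IJ})\|_{\rm F}+2\sqrt{2r}\,\|\xi_{IJ}\|_{\rm op}.$$
Since $\mathbb E\|\xi_{IJ}\|_{\rm op}^4\le\mathbb E\operatorname{tr}\{(\xi_{IJ}\xi_{IJ}^\top)^2\}\le Cm'^3$, the last term has $L^2$ norm at most $Cm'^{7/8}$. The map $\mu^{-1}$ is Lipschitz, and rank-$d$ truncation at most doubles the error. Thus $E=\Theta_{IJ}-\bar\Theta$ satisfies $\|E\|_{L^2}\le Cm'^{1-\gamma}$.

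The rank and norm bounds on $G$ hold by construction. If $G=\bar\Theta^+$, then
$$Y_I(\mathrm I_d-Y_J^\top GY_I)Y_J^\top=\Theta_{IJ}-\Theta_{IJ}G\Theta_{IJ}=E-EG\Theta_{IJ}-\bar\Theta GE.$$
Both $G\Theta_{IJ}$ and $\bar\Theta G$ have bounded operator norm. Regularity then gives $\|\mathrm I_d-Y_J^\top GY_I\|_{\rm F}\le C\|E\|_{\rm F}/m'$. If $G$ was set to zero, then $\sigma_d(\Theta_{IJ})\ge M_2m'/2$ forces $\|E\|_{\rm F}\ge M_2m'/4$, and the same inequality holds. This proves the first assertion.

Now let $m'=m$, and write $y_i$ for the $i$th row of $Y$. Regularity gives $y_i=Y_I^\top v$ with $\|v\|\le Cm^{-1/2}$. Thus $\Theta_{Ji}=\Theta_{IJ}^\top v$, and
$$\|(\mathrm I-FF^\top)\Theta_{Ji}\|\le Cm^{-1/2}\|E\|_{\rm F}.$$
The map $x\mapsto F^\top\mu(Fx)$ is the gradient of a strongly convex function. So $\hat x$ exists, is unique, and satisfies
$$\|\hat x-F^\top\Theta_{Ji}\|\le C\|F^\top\{A_{Ji}-\mu(FF^\top\Theta_{Ji})\}\|\le C\|F^\top\xi_{Ji}\|+Cm^{-1/2}\|E\|_{\rm F}.$$
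Since $F$ is independent of $\xi_{Ji}$, we have $\|F^\top\xi_{Ji}\|_{L^2}\le C$. Therefore $\|\hat\Theta_{Ji}-\Theta_{Ji}\|_{L^2}\le Cm^{1/2-\gamma}$, and the same holds for $\hat\Theta_{Ij}$. Both estimates have norm at most $C\sqrt m$. It follows that (2) is within $Cm^{-\gamma}$ in $L^2$ of $y_i^\top Y_J^\top GY_Iy_j$, and hence of $\Theta_{ij}$. ∎

### A.2 Linearization

**Lemma 2.** *Let $|\theta|\le2M_1^2$ and $K\ge s$. Let $\hat\theta_1,\dots,\hat\theta_{3K+1}$ be independent estimates of $\theta$ with $L^2$ error at most $\sigma$ and bias at most $b\le\sigma$, where $\sigma$ is below a small constant. For $A=\mu(\theta)+\xi$, the variable (3) equals $\theta+\Lambda\xi+\rho$. Here $\Lambda$ and $\rho$ depend only on $\theta$ and the $\hat\theta_a$, and*
$$0<\Lambda\le C,\qquad\|\rho\|_{L^2}\le C\sigma^2e^{K/4},\qquad|\mathbb E\rho|\le C\{(\sigma/K)^s+\sigma b\,e^{Kb/\sigma}\}.$$

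*Proof. Step 1: smoothing.* The kernel $\psi$ has integral one and vanishing moments of all positive orders. Taylor's formula gives $\|\mu_h-\mu\|_\infty\le Ch^s$ and $\|\mu_h'-\mu'\|_\infty\le Ch^{s-1}$. In particular $\Lambda=1/\mu_h'(\tilde\theta)\in(0,C]$. We also have
$$\|\mu_h^{(l)}\|_\infty\le Ch^{\min(s-l,0)}\qquad(l\ge1).\tag{A.1}$$
For $l\le\ell$ this is immediate. For $l=\ell+1$ it follows by putting one derivative on the kernel and using the Hölder condition. For larger $l$ it follows from Lemma 6, with the same constant. Since $s\ge2$, the bound in (A.1) is at most $Ch^{2-l}$ for $l\ge2$.

*Step 2: the median.* Put $\zeta=|\tilde\theta-\theta|$. At least $K+1$ of the last $2K+1$ estimates have error at least $\zeta$. So $\zeta^{2K+2}$ is at most the sum, over all subsets of $K+1$ of them, of the products of squared errors. Independence gives
$$\mathbb E\zeta^{2K+2}\le(2\sigma)^{2K+2}.\tag{A.2}$$

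*Step 3: the Taylor remainder.* Let $Q$ be the Taylor polynomial of $\mu_h$ of degree $K$ at $\tilde\theta$, and let $N$ consist of its terms of degree at least two. Then
$$\rho/\Lambda=\{\mu(\theta)-\mu_h(\theta)\}+\{\mu_h(\theta)-Q(\theta)\}+\{N(\theta)-\hat N\}.\tag{A.3}$$
Use (A.1), (A.2), $2\sigma/h=K/6$ and $K^l/l!\le e^K$. For $0\le j\le K$ they give
$$\|Q^{(j)}(\theta)-\mu_h^{(j)}(\theta)\|_{L^2}\le Ch^{s-j}\frac{(K/6)^{K+1-j}}{(K+1-j)!}\le Ch^s(6/h)^j.\tag{A.4}$$
The first two terms of (A.3) thus have $L^2$ norm at most $Ch^s$, which is at most $C\sigma^2$.

*Step 4: the last term.* Conditioning on $\tilde\theta$ shows that a product of $l\le K$ distinct factors $\hat\theta_a-\tilde\theta$, $a\le K$, has second moment at most $\mathbb E(\sigma+\zeta)^{2l}\le(3\sigma)^{2l}$. Hence
$$\|\hat N\|_{L^2}+\|N(\theta)\|_{L^2}\le C\sum_{l\ge2}\frac{h^{2-l}(3\sigma)^l}{l!}\le C\sigma^2e^{K/4}.$$
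This proves the $L^2$ bound.

For the mean, put $b_a=\mathbb E\hat\theta_a-\theta$. Multilinearity and the identity $\bar e_l(y+b_1,\dots,y+b_K)=\sum_j\binom ljy^{l-j}\bar e_j(b_1,\dots,b_K)$ give
$$\mathbb E(\hat N\mid\tilde\theta)-N(\theta)=\sum_{j=1}^K\frac{N^{(j)}(\theta)}{j!}\,\bar e_j(b_1,\dots,b_K).$$
By (A.1) and (A.4), $N'(\theta)=Q'(\theta)-\mu_h'(\tilde\theta)$ has $L^2$ norm at most $C\sigma$. For $j\ge2$, the norm of $N^{(j)}(\theta)=Q^{(j)}(\theta)$ is at most $Ch^2(6/h)^j$. The sum therefore has norm at most $C\sigma b+Cb^2e^{6b/h}\le C\sigma b\,e^{Kb/\sigma}$. Since $\Lambda$ is a bounded function of $\tilde\theta$, the bound on $\mathbb E\rho$ follows. ∎

### A.3 Recombination

**Lemma 3.** *Let $b\le\sigma$, with $\sigma$ below a small constant. A refinement of order $K$ turns a $(B_1,\sigma,b)$-rule into a rule with $L^2$ error at most $C\epsilon_1(1+\epsilon_1)^q$ and bias at most $C\epsilon_2(1+\epsilon_2)^q$, where*
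$$\epsilon_1=(Km)^{-1/2}+\sigma^2e^{K/4},\qquad\epsilon_2=(Km)^{-s}+(\sigma/K)^s+\sigma b\,e^{Kb/\sigma}.$$

*Proof.* The statistic (4) uses only the edges allowed by Definition 1. The matrices $G_a$ and $X^{a,a'}$ use pairwise disjoint sets of edges, also when $i=j$. They are therefore mutually independent.

First replace each $X^{a,a'}$ by $\Theta_{I_aJ_{a'}}=Y_{I_a}Y_{J_{a'}}^\top$. With $H_a=Y_{J_a}^\top G_aY_{I_a}$, the sum (4) becomes
$$y_i^\top\{\mathrm I_d-(\mathrm I_d-H_1)\cdots(\mathrm I_d-H_q)\}y_j.$$
By Lemma 1 and independence, this is within $C(Km)^{-q\gamma}\le C(Km)^{-s}$ of $\Theta_{ij}$ in $L^2$.

To bound the effect of the replacement, condition on the $G_a$. Write $G_a=V_aU_a^\top$, where $U_a$ and $V_a$ have $d$ columns of Euclidean norm at most $C(Km)^{-1/2}$. These columns have bounded $\ell_1$ norm. Put $U_0=V_{q+1}=1$. Each term of (4) is then a product of at most $q+1$ independent matrices $U_a^\top X^{a,a'}V_{a'}$ of bounded dimension. Their targets $U_a^\top\Theta_{I_aJ_{a'}}V_{a'}$ are bounded.

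By Lemma 2, the entries of $X^{a,a'}-\Theta_{I_aJ_{a'}}$ are $\Lambda_{uv}\xi_{uv}+\rho_{uv}$. Given the edges that meet the helper sets of this block, the first summands are independent and centered, with bounded variances. As $(a,a')\ne(0,q+1)$, they contribute mean zero and $L^2$ norm at most $C(Km)^{-1/2}$. By the $\ell_1$ bounds, the second summands contribute at most $C\max\|\rho_{uv}\|_{L^2}$ to the norm and $C\max|\mathbb E\rho_{uv}|$ to the mean.

Each factor thus has $L^2$ error at most $C\epsilon_1$ and bias at most $C\epsilon_2$. Expand each product around its targets and use independence. The number of products is below $2^q$, which proves the lemma. ∎

### A.4 Completion of the proof

*Step 1: regular cells.* Write $K=K_\star\asymp\log(nT)$. Since $\log(nT)\le n^{1/5}$, we have $m\asymp n/K\ge cn^{4/5}$. Apply Lemma 7 to the entries of the Gram matrix of each cell in each network. The probability that some cell is not regular is at most $CTBe^{-cm}\le Ce^{-cn^{4/5}}$. We always have $\operatorname{dist}^2(\hat Z,Z)\le Cn$, so this event contributes negligibly to the risk. From now on we condition on regular cells.

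*Step 2: entries and monomials.* For large $m$, a refinement of order $\lceil s\rceil$ maps the accuracy $(\sigma,b)$ to
$$\big(C(m^{-1/2}+\sigma^2),\ C(m^{-s}+\sigma^s+\sigma b)\big).$$
Starting from Lemma 1, the first $\lceil\log_2(2d_{\max})\rceil$ refinements reach $\sigma=Cm^{-1/2}$. The next $\lceil s\rceil$ keep this order and reach $b\le Cm^{-s/2}$.

The last refinement therefore starts from $\sigma\asymp(K/n)^{1/2}$ and $b\le C\sigma^s$. The assumption on $\log(nT)$ gives $K^s\sigma\le C$. Hence $Kb/\sigma\le C$ and $\sigma b\le C(\sigma/K)^s$. By Lemma 3, the final rule has bias at most $Cb_\star$ and $L^2$ error at most $C\epsilon(1+\epsilon)^q$, where
$$b_\star=(nK)^{-s/2},\qquad\epsilon=n^{-1/2}+e^K/n.$$
The factors in an estimated monomial are independent. Its bias is thus at most $Cb_\star$, and its $L^2$ error is at most $Cv$ with $v=\epsilon(1+\epsilon)^{D-1}$.

*Step 3: averages.* Consider $e_l(S_t)$ for $l\le d_t$, and $n\,e_l(S_t)(S_t^{l'})_{ij}$ for $l'\ge1$ and $l+l'\le d_t$. Each is a combination of monomials of degree at most $d_t$ in the entries of $\Theta_t$, with absolute coefficients summing to at most one. The networks are independent, so the average over $t$ of such estimates has $L^2$ error at most $C\Delta$, where $\Delta=vT^{-1/2}+b_\star$.

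A matrix with entrywise $L^2$ errors $C\Delta/n$ has $L^2$ error $C\Delta$ in Frobenius norm. The term $l=0$ in (5) is a scalar multiple of the identity and has error $C\Delta$ in operator norm. Let $\bar\omega,\bar R,\bar P$ be the averages of $\omega_t,R_t,S_tR_t$. We conclude that
$$\mathcal E=|\hat\omega-\bar\omega|+\|\hat R-\bar R\|_{\rm op}+\|\hat P-\bar P\|_{\rm op}\quad\text{satisfies}\quad\|\mathcal E\|_{L^2}\le C\Delta.\tag{A.5}$$

*Step 4: recovering $Z$.* The nonzero eigenvalues of $S_t$ lie in $[M_2,2M_1^2]$, so $c\le\omega_t\le C$ and $\|R_t\|_{\rm op}\le C$. Let $P_t$ be the projector onto the range of $S_t$. The Cayley–Hamilton theorem on this range gives $S_tR_t=\omega_tP_t$.

Let $U$ be an orthonormal basis of the range of $Z$. Then $P_t-UU^\top$ projects onto the range of $(\mathrm I-UU^\top)W_t$. By Condition 1(ii), the squared singular values of this matrix are at least $M_2n$. Condition 1(iv) and $M_2\le M_1^2$ now give
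$$\Big\|\frac1T\sum_t(P_t-UU^\top)\Big\|_{\rm op}\le\frac{M_5}{M_2}\le\frac18.$$
It follows that $\bar PU=\bar\omega U$ and
$$\bar\omega\mathrm I-\bar P=\frac1T\sum_t\omega_t(\mathrm I-P_t)\succeq c(\mathrm I-UU^\top).$$
So $U$ spans the top eigenspace of $\bar P$, with a constant gap. By Lemma 8, the basis can be chosen with $\|\hat U-U\|_{\rm F}\le C\mathcal E$.

Since $Y_t^\top S_t^+Y_t=n\mathrm I_{d_t}$, we have $Z^\top\bar RZ=n\bar\omega\mathrm I_k$. Writing $Z=UL$ gives $U^\top\bar RU/\bar\omega=n(LL^\top)^{-1}$, whose eigenvalues lie in $[M_1^{-2},M_2^{-1}]$. Hence $Z$ equals $\sqrt n\,Uf(U^\top\bar RU/\bar\omega)$ up to an orthogonal factor. The function $f$ is bounded and Lipschitz on $\mathbb R$, and therefore also on symmetric $k\times k$ matrices in Frobenius norm. Thus $\operatorname{dist}(\hat Z,Z)\le C\sqrt n\,\mathcal E$, and (A.5) gives
$$\mathbb E\operatorname{dist}^2(\hat Z,Z)\le Cnv^2/T+Cn^{1-s}K^{-s}.$$

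*Step 5: the variance term.* We have $e^K\le C(nT)^{c_0}$. If $(nT)^{c_0}\le\sqrt n$, then $v\le Cn^{-1/2}$ and $nv^2/T\le C/T$. Otherwise $n\le(nT)^{2c_0}$ and $v\le C(nT)^{c_0D}$. The choice of $c_0$ then gives
$$\frac{nv^2}T\le C(nT)^{(4+2D)c_0-1}=C(nT)^{-4sc_0}\le Cn^{-2s}\le Cn^{1-s}K^{-s}.$$
This proves the theorem. ∎

## B Proofs of the lower bounds

### B.1 Preliminary lemmas

**Lemma 4.** *Let $0<a_0\le a,w\le M_1/2$ and $\max(M_2,M_3)\le a_0^2/(8d_{\max})$. There are constants $c_1,n_0$, not depending on $a,w$, with the following property. For $n,T\ge n_0$ there exist a set $V_0$ of $N\ge n/(2d_{\max})$ nodes and signs $\epsilon_{t,i}$ such that any numbers $|u_i|,|x_{t,i}|\le c_1$ define a parameter in $\mathcal P$ with*
$$\|z_i\|=a+u_i,\qquad\Theta_{t,ij}=(a+u_i)(a+u_j)+\epsilon_{t,i}\epsilon_{t,j}(w+x_{t,i})(w+x_{t,j})\qquad(i,j\in V_0).\tag{B.1}$$
*The other entries of $\Theta_t$ do not depend on $u$ or $x$.*

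*Proof.* Fix $L\ge\max(2,2M_1^2/M_5)$ such that $L+1$ is a power of two. Let $N$ be the largest multiple of $L+1$ not exceeding $n/d_{\max}$. Stacking copies of a Hadamard matrix gives orthogonal vectors $\mathbf 1,f_1,\dots,f_L\in\{\pm1\}^N$. Put $\epsilon_t=f_l$ for $t\equiv l\pmod L$.

Take disjoint groups $V_0,\dots,V_{d_{\max}-2}$ of $N$ nodes. Column $j$ of $Z$ equals $a\mathbf 1$ on $V_{j-1}$. Column 1 of $W_t$ equals $w\epsilon_t$ on $V_0$, and column $j\ge2$ equals $w\epsilon_t$ on $V_{k+j-2}$. All other entries are zero.

The columns of each $[Z,W_t]$, and those of $[Z,W_1,W_2]$, are orthogonal with squared norms at least $4\max(M_2,M_3)n$. For $T\ge L$ we also have
$$\|[W_1,\dots,W_T]\|_{\rm op}^2\le w^2N\lceil T/L\rceil\le M_5nT/4.$$
Now add $u_i$ to the first column of $Z$ and $\epsilon_{t,i}x_{t,i}$ to the first column of $W_t$, for $i\in V_0$. The singular values in Condition 1(ii) and (iii) change by at most $c_1\sqrt{3n}$. The one in (iv) changes by at most $c_1\sqrt{nT}$. For small $c_1$, Condition 1 and (B.1) hold. ∎

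The next lemma is Assouad's argument for mixtures.

**Lemma 5.** *For each $\tau\in\{0,1\}^{V_0}$, take a prior on the family (B.1) under which $u_i=\tau_i\delta$. Let $\mathbb P_\tau$ be the marginal law of the data. Suppose that $\mathrm{KL}(\mathbb P_{\tau'}\|\mathbb P_\tau)\le1/2$ whenever $\tau'$ arises from $\tau$ by changing one 0 to 1. Then $\mathcal R_{n,T}\ge N\delta^2/16$.*

*Proof.* Let $\hat\tau_i$ minimize $|\|\hat z_i\|-a-\hat\tau_i\delta|$ over $\{0,1\}$. Then
$$\operatorname{dist}^2(\hat Z,Z)\ge\sum_{i\in V_0}(\|\hat z_i\|-\|z_i\|)^2\ge\frac{\delta^2}4\,\#\{i:\hat\tau_i\ne\tau_i\}.$$
By Pinsker's inequality, neighboring laws have total variation distance at most $1/2$. For uniform $\tau$, each $\hat\tau_i$ is therefore wrong with probability at least $1/4$. ∎

### B.2 Proof of Theorem 2

**Outline.** We add a row of small plateaus to the logit. Under one hypothesis, all entries of $\Theta_t$ on $V_0\times V_0$ lie on plateaus. Under the other they lie between plateaus, and $Z$ is enlarged to compensate exactly. The two hypotheses then differ only through the laws of the individual vectors, whose moments we match.

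*Step 1: the link.* Put $w=M_1/4$, $h_m=2^{-m}$ and $a_m^2=w^2+1/m$. Let $\phi$ be a smooth function that equals 1 on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. For a small constant $\lambda>0$, define
$$\varphi(\theta)=\lambda\sum_{m\ge m_0}h_m^s\sum_{\pm}\ \sum_{j\in\mathbb Z,\ |j|\le h_m^{-1/2}}\phi\left(\frac{\theta-(a_m^2\pm w^2)}{h_m}-3j\right).$$
The bumps of level $m$ lie in windows of radius $4h_m^{1/2}$ around $1/m$ and $2w^2+1/m$. Choose $m_0$ so large that all windows are disjoint and $a_m\le M_1/2$.

The series converges uniformly with its first $\ell$ derivatives. The bumps have disjoint supports and $\mathcal H^s$ norms at most $C\lambda$. Any two points meet at most two supports, so $\|\varphi\|_{\mathcal H^s}\le C\lambda$. For small $\lambda$ this is at most $\varepsilon$, and Condition 2 holds.

If $s\ge3$, then $\varphi'''$ exists everywhere and is bounded. Only the accumulation points $0$ and $2w^2$ need checking. There $\varphi'''=0$, because $|\varphi''|\le Ch_m$ on the windows at distance of order $1/m$. With $g=\theta+\varphi$, the log-likelihood satisfies
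$$-l''(\theta;x)=\mu(1-\mu)g'^2-(x-\mu)g''.$$
For small $\lambda$, this lies between positive constants on $[-2M_1^2,2M_1^2]$, and $l'''$ is bounded. The Bernstein conditions hold because $l'$ and $A-\mu$ are centered and bounded. This verifies the conditions of TSH.

*Step 2: the upper bound and the term $1/T$.* The upper bound is Theorem 1. For the lower bounds we use Lemma 4 with $a_0=w$. In Lemma 5 take $a=w$, $x=0$ and $\delta=c(nT)^{-1/2}$. Changing one $\tau_i$ moves $NT$ edge probabilities by $O(\delta)$. The divergence is at most $CnT\delta^2\le1/2$ for small $c$, so $\mathcal R_{n,T}\ge c/T$.

*Step 3: two priors.* Let $K=\lceil\log_2(nT)\rceil$. Choose $m$ so that $h=h_m$ satisfies $1/144<h\sqrt{nK}\le1/72$, and put $a=a_m$. For large $n$ we have $m\ge m_0$. Since $K\le Cn^{1/5}$, we also have $K\le Ch^{-1/3}$.

Let $S$ be a sum of $K+1$ independent uniform variables on $\{0,1,2\}$, so that $0\le S\le4K$. For $\tau\in\{0,1\}$, let $\nu_\tau$ be the law of $S$ given $S\equiv\tau\pmod3$. The generating function of $S$ has a zero of order $K+1$ at each primitive cube root of unity $\zeta$. Thus $\mathbb E(S^l\zeta^S)=0$ for $l\le K$, and
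$$\mathbb E\big(S^l\,\mathbb I\{S\equiv\tau\}\big)=\tfrac13\mathbb ES^l\qquad(0\le l\le K).$$
So $\nu_0$ and $\nu_1$ have the same first $K$ moments.

Under hypothesis $H_\tau$, draw the $S_{t,i}$ independently from $\nu_\tau$ and set
$$x_{t,i}=hS_{t,i}/w,\qquad a+u_i=(a^2+\tau\lambda h^s)^{1/2}.$$
For large $n$ these parameters lie in $\mathcal P$. For $i,j\in V_0$ and $\pm=\epsilon_{t,i}\epsilon_{t,j}$,
$$\frac{\Theta_{t,ij}-(a^2\pm w^2)}h=\pm(S_{t,i}+S_{t,j})+O(K^2h+h^{s-1}).$$
For large $n$, the remainder is at most $1/4$ and $9K\le h^{-1/2}$. Under $H_0$ the integer $S_{t,i}+S_{t,j}$ is a multiple of 3, so $\varphi(\Theta_{t,ij})=\lambda h^s$. Under $H_1$ it is not, so $\varphi(\Theta_{t,ij})=0$. Under both hypotheses, the logit of the edge is exactly
$$a^2+\lambda h^s+\epsilon_{t,i}\epsilon_{t,j}(w+x_{t,i})(w+x_{t,j}).\tag{B.2}$$
All other edges have the same law under $H_0$ and $H_1$.

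*Step 4: total variation.* Regard (B.2) as a model defined for all $x$. We change the law of the $S_{t,i}$ from $\nu_0$ to $\nu_1$ one variable at a time. Fix all variables except $y=x_{t,i}$. Only $N$ edges depend on $y$. Let $p_y(\mathbf a)$, $\mathbf a\in\{0,1\}^N$, be their joint probabilities.

Let $y$ range over the complex disc of radius $\varrho=\sqrt{K/n}/(3w)$. For large $n$, each logit then has imaginary part $v$ with $|v|\le3w\varrho=\sqrt{K/n}\le1$. A complex number $z$ with imaginary part $v$ satisfies $|1+e^z|\ge(1+|e^z|)\cos(v/2)$, so
$$|\operatorname{expit}z|+|1-\operatorname{expit}z|\le1/\cos(v/2)\le e^{v^2}.$$
Hence $p_y(\mathbf a)$ is analytic on the disc, with $\sum_{\mathbf a}|p_y(\mathbf a)|\le e^K$. By Cauchy's formula, its Taylor coefficients at zero satisfy $\sum_{\mathbf a}|c_l(\mathbf a)|\le e^K\varrho^{-l}$.

Under both priors, $0\le y\le4Kh/w\le\varrho/6$. The first $K$ moments agree, so the two mixtures of $p_y$ have $\ell_1$ distance at most $e^K\sum_{l>K}6^{-l}\le2^{-K}$. Summing over the $NT$ changes, the laws of the data under $H_0$ and $H_1$ have total variation distance at most $nT2^{-K}/2\le1/2$.

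*Step 5: separation.* Comparing row norms shows that the two values of $Z$ have squared distance at least
$$N\{(a^2+\lambda h^s)^{1/2}-a\}^2\ge cnh^{2s}\ge cn^{1-s}\log^{-s}(nT).$$
By the triangle inequality and Step 4, every estimator has squared error at least a quarter of this, with probability at least $1/4$, under one of the two priors. Together with Step 2, this proves the theorem. ∎

### B.3 Proof of Theorem 3

For part (i), apply Theorem 1 with $s=\max(2,\beta+1)$. We now prove part (ii).

**Outline.** Finite smoothness supplies a large finite difference of $\mu$. Two priors built from binomial parities turn it into a shift of the mean edge probabilities, which we cancel by moving $z_i$ and $w_{t,i}$. Each node is randomized in only a small fraction of the networks. This keeps the interactions between nodes small.

*Step 1: scales.* Choose $\eta\in(0,1)$ with $\beta+1-3\eta\ge s_\mu(1+\eta)$. Choose $0<\varepsilon\le\eta/\{4(\beta+1)\}$ so that $s_2=s_\mu+\varepsilon$ is not an integer, and put $s_1=s_\mu-\varepsilon>1$. Fix an even integer $K\ge2s_\mu(\beta+1)/\eta$. Constants may now depend on $K$. Write
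$$\Delta_h^Kf(\theta)=\sum_{l=0}^K(-1)^{K-l}\binom Klf(\theta+lh).$$

The link fails to have smoothness $s_2$ on some interval $[-L,L]$. By Lemma 9, there is a sequence $h\downarrow0$ with points $\theta_-=\theta_-(h)\in[-L,L]$ such that $|\Delta_h^K\mu(\theta_-)|\ge h^{s_2}$.

For a smooth probability density $g$ supported in $[L+1,L+2]$, we have $\int g\,\Delta_{-h}^K\mu=\int\mu\,\Delta_h^Kg=O(h^K)$. By the mean value theorem for integrals, some $\theta_+\in[L+1,L+2]$ satisfies $|\Delta_{-h}^K\mu(\theta_+)|\le Ch^K$. Define $a,w>0$ by $a^2\pm w^2=\theta_\pm$. Then $a^2,w^2\in[1/2,L+1]$, so Lemma 4 applies with $a_0=1/2$ when $M_1\ge2\sqrt{L+1}$.

For a constant $c_2\in(0,1]$ chosen below, set
$$\alpha=\frac{\beta+1-3\eta}{2s_1},\qquad n=\lfloor(c_2/h)^{1/\alpha}\rfloor,\qquad p=n^{-\eta},\qquad\delta_\star=ph^{s_1}.$$
Then $n\to\infty$ along the sequence, $h\le c_2n^{-\alpha}$ and $1+\eta\le2\alpha\le\beta+1$. Consequently
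$$nh^2\le p,\qquad\delta_\star\le h,\qquad Tnp\,\delta_\star^2\le2c_2^{2s_1}.\tag{B.3}$$

*Step 2: priors.* For $\tau\in\{0,1\}$, define a law for $S$ as follows. With probability $1-p$, put $S=0$. Otherwise draw $S$ from the $\mathrm{Binomial}(K,1/2)$ law conditioned on $S\equiv\tau\pmod2$. The corresponding expectations satisfy
$$(\mathbb E_0-\mathbb E_1)f(S)=p\,2^{1-K}\Delta_1^Kf(0).\tag{B.4}$$
This vanishes for polynomials of degree below $K$, and its absolute value is at most $2p\max_{0\le l\le K}|f(l)|$.

Define $\delta$ and $\delta'$ by the two equations
$$\mu'(\theta_\pm)(a\delta\pm w\delta')=(\mathbb E_0-\mathbb E_1)\,\mu(\theta_\pm\mp hS).\tag{B.5}$$
Smoothness $s_1$ and (B.4) give $|\delta|+|\delta'|\le C\delta_\star$. The choice of $\theta_\pm$ and $K>s_2$ give $|\delta|\ge cph^{s_2}$ for small $h$.

For $\tau\in\{0,1\}^{V_0}$, draw the $S_{t,i}$ independently from the law indexed by $\tau_i$, and set
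$$u_i=\tau_i\delta,\qquad x_{t,i}=\tau_i\delta'-hS_{t,i}/w.$$
For small $h$ these parameters lie in $\mathcal P$.

*Step 3: reduction to one row.* Change $\tau_i$ from 0 to 1, and condition on all $S_{t,j}$ with $j\ne i$. The law of these variables is unchanged. Given them, the networks are independent, and only row $i$ of each is affected. Let $Q_0,Q_1$ be the two conditional laws of $(A_{t,ij})_{j\in V_0}$ in network $t$. By convexity, the divergence in Lemma 5 is at most $T\max_t\mathbb E\,\mathrm{KL}(Q_1\|Q_0)$.

Let $\pi_j(\tau,S)$ be the probability of edge $(i,j)$ when $\tau_i=\tau$ and $S_{t,i}=S$. Put $\pi_j^\circ=\pi_j(0,0)$ and $D_j(\tau,S)=\pi_j(\tau,S)-\pi_j^\circ$. Let $Q^\circ$ be the product Bernoulli law with means $\pi_j^\circ$. Then $Q_0\ge(1-p)Q^\circ\ge Q^\circ/2$, and
$$\frac{Q_\tau}{Q^\circ}=\mathbb E_\tau\prod_{j\in V_0}\Big\{1+D_j(\tau,S)\frac{A_{t,ij}-\pi_j^\circ}{\pi_j^\circ(1-\pi_j^\circ)}\Big\}.$$
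The $\pi_j^\circ$ are bounded away from 0 and 1. Bounding the divergence by the chi-squared divergence and using orthogonality under $Q^\circ$ gives
$$\mathrm{KL}(Q_1\|Q_0)\le2\sum_{\emptyset\ne J\subseteq V_0}C^{|J|}m_J^2,\qquad m_J=\mathbb E_1\prod_{j\in J}D_j(1,S)-\mathbb E_0\prod_{j\in J}D_j(0,S).\tag{B.6}$$

*Step 4: moments of order at least two.* Uniformly in $j$ and $S\in\{0,\dots,K\}$,
$$|D_j(\tau,S)|\le Ch,\qquad|D_j(1,S)-D_j(0,S)|\le C\delta_\star.$$
The entry $\Theta_{t,ij}$ has degree at most two in $S$, including when $j=i$. By Taylor's formula, $D_j(0,S)$ is therefore within $Ch^{s_1}$ of a polynomial in $S$ of degree at most $2s_\mu$.

In $m_J$, first replace each $D_j(1,S)$ by $D_j(0,S)$, and then apply (B.4). For $|J|=l$ this yields
$$|m_J|\le Ch^{l-1}\delta_\star\quad\text{if }l<K/(2s_\mu),\qquad|m_J|\le2(Ch)^l\quad\text{for all }l.\tag{B.7}$$
There are at most $n^l$ sets of size $l$, and $nh^2\le p\to0$. By the choice of $K$, the terms of (B.6) with $|J|\ge2$ sum to at most
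$$Cnp\,\delta_\star^2+Cp^{K/(2s_\mu)}\le Cnp\,\delta_\star^2+C/(nT).$$

*Step 5: first moments.* Suppose that $j\ne i$ and $S_{t,j}=0$, so that $|u_j|+|x_{t,j}|\le C\delta_\star$. Let $\pm=\epsilon_{t,i}\epsilon_{t,j}$. Since $\mu'$ is locally Lipschitz, (B.1) gives
$$\pi_j(\tau,S)=\mu(\theta_\pm\mp hS)+\mu'(\theta_\pm)\{au_j\pm wx_{t,j}+\tau(a\delta\pm w\delta')\}+O(h\delta_\star).$$
By (B.5), the main terms cancel in $m_{\{j\}}$. Thus $|m_{\{j\}}|\le Ch\delta_\star$.

The expected number of other indices $j$ is at most $1+np\le2np$. For those indices, (B.7) gives $|m_{\{j\}}|\le C\delta_\star$. Hence $\mathbb E\sum_jm_{\{j\}}^2\le Cnp\,\delta_\star^2$.

*Step 6: conclusion.* By Steps 3–5 and (B.3), the divergence between neighboring laws is at most $Cc_2^{2s_1}+C/n$, where $C$ does not depend on $c_2$. This is at most $1/2$ for small $c_2$ and large $n$. Lemma 5 and $h\asymp n^{-\alpha}$ now give
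$$T\,\mathcal R_{n,T}\ge cn^{\beta+1}p^2h^{2s_1+4\varepsilon}\ge cn^{\eta-4\varepsilon\alpha}\ge cn^{\eta/2}.$$
The right side exceeds $n^{\eta/3}$ for all large $n$ in the sequence. ∎

## C Additional technical lemmas

**Lemma 6** (Bernstein's inequality; Boas, 1954, Chapter 11). *If a bounded continuous function $f$ on $\mathbb R$ has Fourier transform supported in $[-1/h,1/h]$, then $\|f'\|_\infty\le h^{-1}\|f\|_\infty$.*

**Lemma 7** (Hoeffding, 1963). *Draw $m$ values without replacement from a finite population in $[-M,M]$. The probability that their average differs from the population mean by more than $x$ is at most $2\exp\{-mx^2/(2M^2)\}$.*

**Lemma 8** (Yu et al., 2015, Theorem 2). *Let $U$ and $\hat U$ hold the top $k$ orthonormal eigenvectors of symmetric matrices $P$ and $\hat P$. If $g=\lambda_k(P)-\lambda_{k+1}(P)>0$, then some orthogonal $Q$ satisfies $\|\hat U-UQ\|_{\rm F}\le2^{3/2}\sqrt k\,\|\hat P-P\|_{\rm op}/g$.*

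**Lemma 9** (Hölder classes and finite differences; DeVore and Lorentz, 1993, Chapter 2). *Let $f$ be continuous on a compact interval $I$, let $s>1$ be a noninteger, and let $K>s$ be an integer. Suppose that $|\Delta_h^Kf(\theta)|\le Ch^s$ for all small $h>0$ and all $\theta$ with $[\theta,\theta+Kh]\subseteq I$. Then $f$ has smoothness $s$ on $I$.*
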